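# Lower bounds on the number of linear solves for PRSM subproblems with and without LQP regularization, and applications to least squares and linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Peaceman-Rachford splitting method (PRSM) for structured variational inequalities with positive orthants has complementarity problems as its subproblems. Logarithmic-quadratic proximal (LQP) regularization replaces them by smooth equations, which are expected to be easier. We measure their difficulty by the number of linear systems that must be solved, for affine subproblems in $\mathcal R^n$ with a symmetric positive definite matrix of condition number at most $\kappa$. A method may choose its systems adaptively and compute without limit, but it sees the matrix only through their solutions. We prove that every deterministic method of this kind needs $\Omega(\min\{\sqrt n,\sqrt\kappa\})$ solves in the worst case to reach relative error $1/10$, whatever the LQP weights are. Known methods match this bound up to a factor $O(\ln(n\kappa))$. In sufficiently high dimension, the Peaceman-Rachford factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ per solve is optimal, even among randomized methods that solve diagonally scaled Newton systems. In the deterministic model, $\Omega(\sqrt n)$ solves are also necessary for nonnegative least squares and for linear programming at a small fixed relative accuracy.

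**MSC:** 90C33; 90C51; 90C60

**Keywords:** Peaceman-Rachford splitting method; LQP regularization; Newton-type methods; interior-point methods; lower complexity bounds

## 1 Introduction

Consider the structured variational inequality of finding $(x^*,y^*)\in\Omega$ such that

$$(x-x^*)^\top f(x^*)+(y-y^*)^\top g(y^*)\ge0,\quad\forall(x,y)\in\Omega, \tag{1}$$

where $\Omega=\{(x,y)\mid Ax+By=b,\ x\in\mathcal R^n_+,\ y\ge0\}$ and $f,g$ are continuous and monotone. Traffic equilibrium with link capacity bounds is a standard example.

The Peaceman-Rachford splitting method (PRSM) [1, 2] treats $x$ and $y$ in turn. Given an iterate $(\bar x,\bar y,\bar\lambda)$ and a penalty parameter $\beta>0$, its $x$-subproblem is

$$0\le x\perp\{f(x)-A^\top[\bar\lambda-\beta(Ax+B\bar y-b)]\}\ge0. \tag{2}$$

The logarithmic-quadratic proximal (LQP) regularization of Auslender, Teboulle and Ben-Tiba [3] was combined with splitting methods in [4–6]. In the inexact generalized PRSM of Sun and Liu [6], it turns (2) into

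$$f(x)-A^\top[\bar\lambda-\beta(Ax+B\bar y-b)]+R[(x-\bar x)+\mu(\bar x-\bar X^2x^{-1})]=0,\quad x>0. \tag{3}$$

Here $\bar X=\operatorname{diag}(\bar x)$, $R$ is a positive diagonal matrix, $\mu\in(0,1)$, and $x^{-1}$ is taken componentwise. The motivation in [6] is that (3) should be much easier than (2). The convergence rate proved there counts outer iterations only, and leaves open what either subproblem costs.

If $f$ is affine, both subproblems have the form

$$s=Mx+q,\qquad x\ge0,\quad s\ge0,\qquad x_is_i=v_i^2\quad(i=1,\dots,n), \tag{4}$$

with $v=0$ for (2) and $v_i^2=\mu R_{ii}\bar x_i^2$ for (3). The usual methods for (4) solve a sequence of systems

$$D_1x+D_2Mx=y, \tag{5}$$

where $D_1,D_2$ are nonnegative diagonal matrices and $D_1+D_2$ is positive definite. Examples are Newton's method for (3), interior-point methods, smoothing and semismooth Newton methods, active-set methods and splitting methods. See [7] for a recent common treatment of splitting and interior-point methods. We ask how many such systems are necessary.

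Two upper bounds are classical. If $M$ is symmetric positive definite with condition number $\kappa$, the Peaceman-Rachford iteration gains the factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ per solve [8]. Path-following methods need $O(\sqrt n)$ solves, up to a logarithmic factor [9–11].

The lower bounds known to us are of two kinds. Those of the first kind restrict the trajectory of the method. Todd and Ye [12] obtained the order $n^{1/3}$ for a class of long-step primal-dual methods. Deza, Nematollahi and Terlaky [13] obtained $\sqrt n$, up to logarithms, for methods that follow the central path. Allamigeon, Gaubert and Vandame [14] showed that path following with self-concordant barriers is not strongly polynomial. These results do not cover methods that move differently.

Bounds of the second kind allow arbitrary methods but use other oracles. Those of [15, 16] count matrix-vector products and do not allow solves. Those for proximal, second-order and fixed-point oracles [17–19] treat the function or operator as a black box. In (4) the nonlinear part is known completely, and any linearization of the whole problem can be solved in one step.

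We allow arbitrary trajectories and a class of linear systems larger than (5). The essential restriction is that $M$ is accessed only through solutions of these systems. In this model we prove the following.

- For every $v\ge0$, each deterministic method needs $\Omega(\min\{\sqrt n,\sqrt\kappa\})$ solves on some instance of (4) to reach relative error $1/10$ (Theorem 3.1). At equal condition number, (2) and (3) thus have the same worst-case cost at this accuracy, up to a logarithmic factor.
- In sufficiently high dimension, the Peaceman-Rachford error bound is optimal up to one iteration (Theorem 3.2). For systems of the form (5), this remains true for randomized methods (Theorem 3.3).
- Deterministic methods need $\Omega(\sqrt n)$ solves for nonnegative least squares and for linear programming at relative accuracy $1/3000$ (Corollary 4.3).

To our knowledge, these are the first lower bounds of order $\sqrt n$ on linear solves that assume nothing about the trajectory.

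We use a resisting oracle that reveals a chain one link at a time, an idea due to Nemirovski and Yudin (see [15]). The difficulty is that a single solve can traverse a linear chain of any length. We therefore put an absolute value between consecutive links, and use the Borsuk-Ulam theorem to stop the current system there. The coordinates that carry the chain are selected by the barrier technique of Batson, Spielman and Srivastava [20]. This distorts a chain of length $t$ by $O(t/n)$, and solving (4) amplifies the distortion by $O(t)$. The construction therefore works until $t$ is of order $\sqrt n$.

Section 2 gives the model, the auxiliary lemmas and the construction. Section 3 proves the lower bounds. Section 4 applies them to Problem (1), least squares and linear programming, and Section 5 concludes.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $e_i$ for the coordinate vectors. For a vector $z$, the vectors $|z|$, $z_+$ and $z_-=(-z)_+$ are defined componentwise. For $v\in\mathcal R^n_+$, let $|z|_v$ have the components $(z_i^2+4v_i^2)^{1/2}$. The map $z\mapsto|z|_v$ is nonexpansive, and $0\le|z|_v-|z|\le2v$.

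For $\kappa>1$, let $\mathcal M_\kappa$ be the set of symmetric $n\times n$ matrices with spectrum in $[\kappa^{-1/2},\kappa^{1/2}]$, and put

$$\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

Every symmetric positive definite matrix of condition number at most $\kappa$ has a multiple in $\mathcal M_\kappa$. We first recall the absolute value form of (4); compare [21].

**Lemma 2.1** *Let $M\in\mathcal M_\kappa$, $N=(I+M)^{-1}(I-M)$ and $c=-2(I+M)^{-1}q$. Then $\|N\|\le\rho$, and in the variables $u=x+s$, $z=x-s$, the equation $s=Mx+q$ reads $z=Nu+c$. Problem (4) has a unique solution $(x^*,s^*)$. It is given by $u^*=|z^*|_v$, where $z^*$ is the fixed point of*

$$\Theta(z)=N|z|_v+c.$$

*Moreover, $\|(x^*,s^*)\|^2=\|z^*\|^2+2\|v\|^2$.*

*Proof* The function $\lambda\mapsto(1-\lambda)/(1+\lambda)$ maps $[\kappa^{-1/2},\kappa^{1/2}]$ onto $[-\rho,\rho]$. The equation $s=Mx+q$ is equivalent to $(I+M)z=(I-M)u-2q$. The other conditions in (4) say that $u=|z|_v$. Since $\Theta$ is a $\rho$-contraction, there is exactly one solution. The last identity follows from $(x^*)^\top s^*=\|v\|^2$. □

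To cover least squares as well, we give the methods access to the square root $W=M^{1/2}$.

**Definition 2.1** A *query of order $k\ge1$ and width $r\ge1$* is a square linear system

$$\Big(P_0+\sum_{\alpha=1}^kP_\alpha WQ_\alpha\Big)X=Y \tag{6}$$

of any size, where $Y$ has $r$ columns. Its *answer* is $X$.

A *deterministic method* receives $n,\kappa,q,v$ and makes $t$ queries. It chooses $P_0,P_\alpha,Q_\alpha,Y$ as arbitrary functions of its input and the earlier answers. It then returns a pair $(\hat x,\hat s)$. The systems it poses must be nonsingular on every instance on which it is run.

**Remark 2.1** System (5) is a query of order 2 and width 1, namely $x'=Wx$, $x''=Wx'$, $D_1x+D_2x''=y$. We call it a *Newton query* and regard $(x,Mx)$ as its answer. Products with $M$ and solves with principal submatrices of $M$ are special cases. A system $(M+C)x=y$ with any known matrix $C$ has order 2, and a Levenberg-Marquardt system has order 4. Reading all entries of $M$, or of an inverse, requires width $n$, and our bounds then say nothing.

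We next record the two upper bounds. Both are standard, and we include the proof to cover all weights $v$.

**Lemma 2.2** *Let $M\in\mathcal M_\kappa$, $v\ge0$ and $\varepsilon\in(0,1)$.*

(1) *With $t$ Newton queries one can achieve $\|(\hat x,\hat s)-(x^*,s^*)\|\le\rho^t\|(x^*,s^*)\|$.*

(2) *With $O(\sqrt n\ln(2n\kappa/\varepsilon))$ Newton queries one can achieve $\|(\hat x,\hat s)-(x^*,s^*)\|\le\varepsilon\|(x^*,s^*)\|$.*

*Proof* (1) Run the Peaceman-Rachford iteration $z^0=0$, $z^{j+1}=\Theta(z^j)$. Each step solves one system with $I+M$. Return $\frac12(|z^t|_v+z^t,\ |z^t|_v-z^t)$. The error is at most $\|z^t-z^*\|\le\rho^t\|z^*\|$.

(2) The case $q=v=0$ is trivial. Otherwise scale so that $\|q\|+\|v\|=\kappa^{-1/2}$. The relations $s^*=Mx^*+q$ and $(x^*)^\top s^*=\|v\|^2$ give $\|x^*\|\le1$ and $\|(x^*,s^*)\|\ge1/(3\kappa)$. Put

$$\psi(x)=\tfrac12x^\top Mx+q^\top x-\sum_i v_i^2\ln x_i,\qquad\chi(x)=\tfrac12\|x\|^2-\sum_i\ln x_i.$$

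For $\sigma>0$, the function $\sigma\psi+\chi$ is standard self-concordant. Denote its minimizer by $x_\sigma$ and its Newton decrement by $\lambda_\sigma$. A Newton step is one Newton query. By [10, Theorems 4.1.13 and 4.1.14], it takes a point with $\lambda_\sigma\le1/4$ to a point with $\lambda_\sigma\le1/9$, and such a point is within local distance $1/8$ of $x_\sigma$.

Since $x^*$ minimizes $\psi$ on the orthant,

$$\sigma\kappa^{-1/2}\|x_\sigma-x^*\|^2\le(x_\sigma^{-1}-x_\sigma)^\top(x_\sigma-x^*)\le n+\|x_\sigma\|-\|x_\sigma\|^2.$$

Thus $\|x_\sigma\|\le2\sqrt n$ and $\|x_\sigma-x^*\|^2\le2n\sqrt\kappa/\sigma$. The Hessian at $x$ dominates $(1+\sigma\kappa^{-1/2})I+\operatorname{diag}(x)^{-2}$. If $\lambda_\sigma(x)\le1/9$, it follows that $\|x-x^*\|^2=O(n\sqrt\kappa/\sigma)$, and that $\nabla\chi(x)$ has dual local norm at most $\|x\|+\sqrt n\le4\sqrt n$. The Hessian increases with $\sigma$, so $\theta=1/(30\sqrt n)$ gives

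$$\lambda_{(1+\theta)\sigma}(x)\le(1+\theta)/9+4\theta\sqrt n\le1/4.$$

The all-ones vector satisfies $\lambda_\sigma\le1/9$ for $\sigma=1/(27\sqrt{\kappa n})$. Start there, and alternate multiplications of $\sigma$ by $1+\theta$ with Newton steps. After the stated number of steps, $(x,Mx+q)$ has the required accuracy. □

The next lemma produces vectors that are exactly orthogonal to prescribed subspaces, but behave almost like coordinate vectors under the absolute value.

**Lemma 2.3** *Let $d\ge3m$ and $\eta:=10d/n<1$. Suppose that subspaces $V_1\subset\dots\subset V_m$ of $\mathcal R^n$, of dimension at most $d$, are presented one at a time. An index $i_j$ is chosen after $V_j$ is seen, and $V_{j+1}$ must contain $e_{i_j}$. Let $\varphi_j$ be the normalized component of $e_{i_j}$ orthogonal to $V_j$.*

*There is a rule for choosing the indices such that $\Phi=(\varphi_1,\dots,\varphi_m)$ is well defined, has orthonormal columns, and satisfies*

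$$\big\|\Phi^\top|\Phi\zeta|_v-|\zeta|\big\|\le4\eta\|\zeta\|+11\sqrt d\,\|v\|_\infty,\quad\forall\zeta\in\mathcal R^m,\ v\in\mathcal R^n_+. \tag{7}$$

*Proof* At step $j$, call $i$ a *candidate* if the projection of $e_i$ onto $V_j$ has squared norm at most $2d/n=\eta/5$. These squared norms sum to $\dim V_j$, so there are at least $n/2$ candidates. No previously chosen index is a candidate. We always choose a candidate, so $\varphi_j$ is well defined. Since $\varphi_j\perp V_j$ and $\varphi_j\in V_{j+1}$, the columns are orthonormal.

Let $L_j$ be the $j\times j$ matrix formed by rows $i_1,\dots,i_j$ of $(\varphi_1,\dots,\varphi_j)$. It is lower triangular, with diagonal entries in $[1-\eta/5,1]$. Let $S_j=\sum yy^\top$, where $y$ runs over the rows of its strictly lower triangular part, padded with zeros to length $m$. Put $\sigma=4\eta/n$ and $\theta_j=2\sigma(m+j)$. We maintain

$$S_j\prec\theta_jI,\qquad\operatorname{tr}(\theta_jI-S_j)^{-1}\le\frac1{2\sigma}. \tag{8}$$

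This holds for $S_0=0$. As $\theta_j\le16\eta m/n\le8\eta^2/15$, (8) implies

$$\|L_j-I\|\le\eta/5+\eta\sqrt{8/15}\le\eta. \tag{9}$$

Assume (8) for $j-1$. Let $y_i$ be the $i$th row of $(\varphi_1,\dots,\varphi_{j-1})$, padded with zeros. By orthonormality, the sum of $y_iy_i^\top$ over the indices not yet chosen is the padded matrix $I-L_{j-1}^\top L_{j-1}$. By (9), this is at most $2\eta I$. Hence the average of $y_iy_i^\top$ over the candidates is at most $\sigma I$.

We now use the upper barrier step of [20]. Put $U=(\theta_jI-S_{j-1})^{-1}$ and

$$\gamma=\operatorname{tr}(\theta_{j-1}I-S_{j-1})^{-1}-\operatorname{tr}U\ge2\sigma\operatorname{tr}U^2.$$

The average of $y_i^\top U^2y_i/\gamma+y_i^\top Uy_i$ over the candidates is at most $1/2+\sigma\operatorname{tr}U<1$. Let $i_j$ be the smallest candidate for which this quantity is below 1, and write $y=y_{i_j}$. Then $y^\top Uy<1$, so $S_j=S_{j-1}+yy^\top\prec\theta_jI$. The Sherman-Morrison formula gives

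$$\operatorname{tr}(\theta_jI-S_j)^{-1}=\operatorname{tr}U+\frac{y^\top U^2y}{1-y^\top Uy}\le\operatorname{tr}U+\gamma.$$

This proves (8) for $j$.

Finally, let $L=L_m$ and let $L'$ consist of the other rows of $\Phi$. Then $\|L\|\le1$, $\|L-I\|\le\eta$ and $\|L'\|^2\le2\eta$. Therefore

$$\Phi^\top|\Phi\zeta|-|\zeta|=(L-I)^\top|L\zeta|+(|L\zeta|-|\zeta|)+L'^\top|L'\zeta|$$

has norm at most $4\eta\|\zeta\|$. Replacing $|\Phi\zeta|$ by $|\Phi\zeta|_v$ adds at most $2\|v\|_\infty(\sqrt m+\sqrt{2\eta n})\le11\sqrt d\|v\|_\infty$. □

We can now construct a hard instance for a given method. For orthonormal vectors $a,w$, define

$$\Delta(a,w)=\frac{\kappa^{-1/4}-1}2(a+w)(a+w)^\top+\frac{\kappa^{1/4}-1}2(a-w)(a-w)^\top.$$

The construction maintains a growing subspace $V$. To *draw a block* means to apply the rule of Lemma 2.3 $p$ times in succession, adding each chosen $e_i$ to $V$. The result is an $n\times p$ matrix.

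---

**Algorithm 1** Construction of a hard instance

**Input** A deterministic method with $t$ queries of order $k$ and width $r$; $\kappa>1$, $v\ge0$, $\tau>0$ and an integer $T>t$. Set $p=k^2+2$, $m=p(T+1)$ and $d=3rm$. Assume that $\eta=10d/n<1$.

Whenever a block $\Phi_l$ and a unit vector $\xi_l\in\mathcal R^p$ have been chosen, set

$$w_l=\Phi_l\xi_l,\qquad a_l=\Phi_l|\xi_l|,\qquad W_l=I+\sum_{j=1}^l\Delta(a_{j-1},w_j).$$

**Start** Set $V=\{0\}$ and draw $\Phi_0$, which is $(e_1,\dots,e_p)$. Take $\xi_0=(1,-1,0,\dots,0)^\top/\sqrt2$. Give the method $q=-\tau w_0$.

**for** $l=1,\dots,t$ **do**

1. Receive the next query (6). Let $J=P_0+\sum_\alpha P_\alpha W_{l-1}Q_\alpha$ and $G_{\alpha\gamma}=Q_\alpha J^{-1}P_\gamma$ for $1\le\alpha,\gamma\le k$.
2. Add to $V$ the columns of all $Q_\alpha J^{-1}Y$ and all vectors $G_{\alpha\gamma}a_{l-1}$. Draw $\Phi_l$.
3. Choose a unit vector $\xi_l$ satisfying
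$$\xi_l^\top|\xi_l|=0,\qquad|\xi_l|^\top\Phi_l^\top G_{\alpha\gamma}\Phi_l\xi_l=0\quad(1\le\alpha,\gamma\le k). \tag{10}$$
4. Answer with the solution $X_l$ of (6) for $W=W_l$. Add the columns of all $Q_\alpha X_l$ to $V$.

**end for**

**Finish** Add the returned vectors $\hat x,\hat s$ to $V$. For $l=t+1,\dots,T$, draw $\Phi_l$ and take $\xi_l=\xi_0$.

**Output** $M=W_T^2$ and $q$.

---

## 3 Lower complexity bounds

We first show that the answers given in Algorithm 1 are correct for the final matrix.

**Lemma 3.1** *Algorithm 1 is well defined, and $M\in\mathcal M_\kappa$. On the instance $(M,q,v)$, the method receives the answers $X_1,\dots,X_t$ and returns $(\hat x,\hat s)$.*

*Proof* Each pass of the loop increases $\dim V$ by at most $2kr+k^2+p\le3pr$. Every other block accounts for at most $p+2$ dimensions. Hence $\dim V\le d$ throughout, and Lemma 2.3 applies to $\Phi=(\Phi_0,\dots,\Phi_T)$.

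The left-hand sides of (10) are $k^2+1=p-1$ continuous odd functions on the unit sphere of $\mathcal R^p$. By the Borsuk-Ulam theorem, they have a common zero. The first equation in (10) makes $w_0,a_0,w_1,a_1,\dots$ orthonormal. Thus the eigenvalues of each $W_l$ lie in $\{\kappa^{-1/4},1,\kappa^{1/4}\}$, and $W_l^2\in\mathcal M_\kappa$.

Call the columns of the matrices $Q_\alpha X_l$ the *test vectors* of query $l$. An answer remains correct if $W$ is changed by a matrix that annihilates its test vectors. We show by induction that the first $l$ answers are correct for $W_l$, and that $a_l$ is orthogonal to all their test vectors. For $l=0$ there is nothing to prove.

Assume this for $l-1$. The method then poses query $l$ on the instance given by $W_{l-1}$, so $J$ is nonsingular. The earlier test vectors are in $V$ when $\Phi_l$ is drawn, so they are orthogonal to $w_l$ and $a_l$. They are also orthogonal to $a_{l-1}$. Hence $\Delta(a_{l-1},w_l)$ annihilates them, and the earlier answers are correct for $W_l$. In particular, query $l$ is nonsingular for $W_l$. Its solution satisfies

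$$Q_\alpha X_l=Q_\alpha J^{-1}Y-\sum_\gamma G_{\alpha\gamma}\Delta(a_{l-1},w_l)Q_\gamma X_l.$$

Each new test vector is therefore a combination of the vectors added in step 2 and the vectors $G_{\alpha\gamma}w_l$. The vector $a_l$ is orthogonal to the former by the choice of $\Phi_l$, and to the latter by (10). This completes the induction.

Finally, $a_t$ and all $w_l,a_l$ with $l>t$ are orthogonal to every test vector. Thus $W_T-W_t$ annihilates all test vectors. □

The next lemma locates the solution. Put

$$\Gamma=\tau\Big(\sum_{l=0}^T\rho^{2l}\Big)^{1/2},\qquad\Gamma'=\tau\Big(\sum_{l=t+1}^T\rho^{2l}\Big)^{1/2}. \tag{11}$$

**Lemma 3.2** *Let $\delta=(4\eta\Gamma+11\sqrt d\|v\|_\infty)/(1-\rho)$. On the instance produced by Algorithm 1,*

$$\|(x^*,s^*)\|\le\Gamma+\delta+\sqrt2\|v\|,\qquad\|(\hat x,\hat s)-(x^*,s^*)\|\ge\Gamma'-\delta,\qquad\|\hat x-x^*\|\ge\frac{\Gamma'}{\sqrt2}-\delta.$$

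*Proof* Regard $\xi_l$ as a vector of $\mathcal R^m$ supported on block $l$. The matrix $M$ has the eigenvalues $\kappa^{\mp1/2}$ on $a_{l-1}\pm w_l$ for $1\le l\le T$. It is the identity on the orthogonal complement of these vectors. In Lemma 2.1 we therefore have $c=\tau w_0$ and

$$N=\Phi K\Phi^\top,\qquad K=\rho\sum_{l=1}^T\big(\xi_l|\xi_{l-1}|^\top+|\xi_{l-1}|\xi_l^\top\big),\qquad\|K\|=\rho.$$

It follows that $z^*=\Phi\zeta$, where

$$\zeta=K\omega+\tau\xi_0,\qquad\omega:=\Phi^\top u^*=\Phi^\top|\Phi\zeta|_v.$$

Let $\zeta^\circ=\tau\sum_{l=0}^T\rho^l\xi_l$, so that $\|\zeta^\circ\|=\Gamma$. The blocks are disjoint and $\xi_l\perp|\xi_l|$. Hence $\zeta^\circ=K|\zeta^\circ|+\tau\xi_0$. Subtracting the two equations and applying (7) at $\zeta^\circ$, we obtain

$$\|\zeta-\zeta^\circ\|\le\rho\big\|\omega-|\zeta^\circ|\big\|,\qquad\big\|\omega-|\zeta^\circ|\big\|\le\|\zeta-\zeta^\circ\|+(1-\rho)\delta.$$

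Both norms are thus at most $\delta$. Since $\|z^*\|=\|\zeta\|$, the first assertion follows from Lemma 2.1.

Next, $\Phi^\top x^*=(\omega+\zeta)/2$ and $\Phi^\top s^*=(\omega-\zeta)/2$. Therefore

$$\big\|(\Phi^\top x^*,\Phi^\top s^*)-(\zeta^\circ_+,\zeta^\circ_-)\big\|\le\delta.$$

The equation $\xi_l^\top|\xi_l|=0$ means that $(\xi_l)_+$ and $(\xi_l)_-$ both have norm $1/\sqrt2$. On the blocks $l>t$, each of $\zeta^\circ_+$ and $\zeta^\circ_-$ thus has norm $\Gamma'/\sqrt2$. On these blocks $\Phi^\top\hat x$ and $\Phi^\top\hat s$ vanish. This gives the other two assertions. □

We now prove the main result. Recall that $w_0=(e_1-e_2)/\sqrt2$ does not depend on the method.

**Theorem 3.1** *Suppose that a deterministic method makes $t$ queries of order $k$ and width $r$, where*

$$t+1\le\min\Big\{\frac{\sqrt\kappa}4,\ \frac1{100}\sqrt{\frac n{(k^2+2)r}}\Big\}. \tag{12}$$

*Let $v\in\mathcal R^n_+$, and let $\tau>0$ satisfy $\tau\ge10\sqrt n\|v\|_\infty$. Then there is $M\in\mathcal M_\kappa$ such that, for Problem (4) with $q=-\tau w_0$,*

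$$\|\hat x-x^*\|>\frac1{10}\|(x^*,s^*)\|.$$

*Proof* Put $\nu=t+1$. Run Algorithm 1 with $T=2\nu-1$ and with $\kappa'=(4\nu-1)^2$ in place of $\kappa$. This is allowed because $\mathcal M_{\kappa'}\subset\mathcal M_\kappa$. The parameters are

$$\rho=1-\frac1{2\nu},\qquad d=6pr\nu,\qquad\eta=\frac{60pr\nu}n,\qquad\frac{pr\nu^2}n\le10^{-4}.$$

In particular, $\eta<1$. Bernoulli's inequality gives $\rho^\nu\ge1/2$, so $\Gamma\ge\tau\sqrt\nu/2$. Also $\Gamma'^2=\rho^{2\nu}(\Gamma^2-\Gamma'^2)$, so $\Gamma'\ge\Gamma/\sqrt5$. Furthermore,

$$\delta\le480\frac{pr\nu^2}n\Gamma+2.2\sqrt{\frac{6pr\nu^2}n}\,\tau\sqrt\nu\le0.048\Gamma+0.108\Gamma,$$

and $\|v\|\le\tau/10\le\Gamma/10$. Lemma 3.2 now yields $\|(x^*,s^*)\|\le1.3\Gamma$ and

$$\|\hat x-x^*\|\ge\Big(\frac1{\sqrt{10}}-0.156\Big)\Gamma>0.16\Gamma\ge0.08\,\tau\sqrt\nu. \tag{13}$$

The assertion follows. □

A longer chain gives the exact rate.

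**Theorem 3.2** *Let $\kappa>1$, $\varepsilon\in(0,1)$, $T=t+\lceil\sqrt\kappa\ln(2/\varepsilon)\rceil$, and*

$$n\ge\frac{600(k^2+2)r(T+1)\sqrt\kappa}{\varepsilon\rho^{t+1}}.$$

*For every $v\in\mathcal R^n_+$ and every deterministic method with $t$ queries of order $k$ and width $r$, there are $M\in\mathcal M_\kappa$ and $q\ne0$ such that*

$$\|(\hat x,\hat s)-(x^*,s^*)\|\ge(1-\varepsilon)\rho^{t+1}\|(x^*,s^*)\|. \tag{14}$$

*Proof* We have $1/(1-\rho)\le\sqrt\kappa$, and hence $\rho^{2(T-t)}\le\varepsilon/4$. By (11), $\Gamma'\ge(1-\varepsilon/4)\rho^{t+1}\Gamma$. The bound on $n$ gives $4\eta/(1-\rho)\le\varepsilon\rho^{t+1}/5$. Take $\tau$ so large that $\delta+\sqrt2\|v\|\le\varepsilon\rho^{t+1}\Gamma/4$. By Lemma 3.2, the relative error is at least $\rho^{t+1}(1-\varepsilon/2)/(1+\varepsilon/4)$. This implies (14). □

We turn to randomized methods, that is, random mixtures of deterministic methods whose rules are Borel measurable. For these we consider Newton queries only. In terms of $u=x+Mx$, query (5) reads

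$$u=DNu+y',\qquad D=(D_1+D_2)^{-1}(D_2-D_1),\qquad\|D\|\le1, \tag{15}$$

with a known vector $y'$. Its answer is equivalent to $(u,Nu)$.

We will hide the chain in Gaussian noise, as is done for low-rank matrices in lower bounds for matrix-vector products [22]. Here the vector $u$ itself depends on $N$. The following lemma controls the effect of this dependence.

**Lemma 3.3** *Fix $q$, $v$ and a deterministic Borel method, and let $(u^i,Nu^i)$, $i\le j$, be its first $j$ answers. Let $C(N)$ be a symmetric matrix of rank at most $2T$ that is a Borel function of these answers and annihilates $u^1,\dots,u^j$. Then, for every Borel function $F\ge0$ on the symmetric matrices,*

$$\int_{\|N\|\le\rho,\ \|N-C(N)\|\le\rho}F(N-C(N))\,dN\le\kappa^{Tj}\int F(N)\,dN.$$

*Proof* Let $N$ be uniformly distributed on the set $\mathcal U$ of symmetric matrices of norm less than 1. The matrices that produce given answers form a set $\mathcal U\cap\mathcal A$. Here $\mathcal A$ is an affine space whose directions are the symmetric matrices annihilating the vectors $u^i$.

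We claim that the conditional density of $N$ on this set is proportional to a product of at most $j$ factors $|\det(I-DN)|$, where each $D$ comes from one of the queries. Suppose that this holds after some number of answers, and consider the next query (15).

Let $\Pi$ project onto the orthogonal complement of the earlier $u^i$. Fix $N_0\in\mathcal U\cap\mathcal A$ and write $N=N_0+N'$, so that $N'=\Pi N'\Pi$. Let $u_0$ solve (15) for $N_0$, and put $Y=(I-DN_0)^{-1}D$. Then

$$u=u_0+Y\omega,\qquad\omega:=N'u,$$

and the new answer is equivalent to $\omega$. If $\Pi u_0=0$, then $\omega=0$ for all $N'$, and the conditional law does not change.

Otherwise $\Pi u\ne0$, and differentiation gives $(I-N'Y)\,d\omega=(dN')\Pi u$. The map $dN'\mapsto(dN')\Pi u$ is onto the range of $\Pi$ and is determined by the answers. The determinant of $I-N'Y$ on that range is $\det(I-DN)/\det(I-DN_0)$. By the coarea formula, conditioning on $\omega$ multiplies the density by $|\det(I-DN)|$, up to normalization. This proves the claim.

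On each $\mathcal A$, the map $N\mapsto N-C(N)$ is a translation. If two matrices have norm at most $\rho$ and their difference has rank at most $2T$, the ratio of their values of $|\det(I-DN)|$ is at most $(1+2\rho/(1-\rho))^{2T}=\kappa^T$. Change variables on each $\mathcal A$ and integrate over the answers. □

**Theorem 3.3** *Fix $\kappa>1$, $t\ge0$ and $\varepsilon\in(0,1)$. For all sufficiently large $n$ and every $v\in\mathcal R^n_+$, there is a probability distribution on pairs $(M,q)$, with $M\in\mathcal M_\kappa$ and $q\ne0$, under which every randomized method with $t$ Newton queries satisfies (14) with probability at least $1-\varepsilon$.*

*Proof* The distribution below does not depend on the method. It therefore suffices to treat an arbitrary sequence of deterministic Borel methods and weights $v$ as $n\to\infty$. Fix $T>t$ and $\sigma\in(0,\rho/4)$. Call a random quantity *small* if $\sqrt n$ times its norm is bounded in probability.

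*Step 1: the distribution.* Take $T+1$ disjoint blocks of $n'=\lfloor n/(T+1)\rfloor$ coordinates. Independently on each block $l$, choose a unit vector $w_l$ uniformly among those with $\lfloor\sigma^2n'/4\rfloor$ positive entries and as many negative entries, all of the same modulus. Obtain $a_l$ from $|w_l|$ by subtracting its mean on the block and normalizing. The vectors $w_l,a_l$ are orthonormal, and $\|a_l-|w_l|\|\le\sigma$.

Let $G$ be an independent symmetric matrix with density proportional to $\exp(-n\operatorname{tr}G^2/(4\sigma^2))$. Then $\|G\|\to2\sigma$ in probability [23, Chapter 2]. Put

$$\Lambda_l=(\rho-4\sigma)(w_la_{l-1}^\top+a_{l-1}w_l^\top),\qquad N=G+\sum_{l=1}^T\Lambda_l,\qquad q=-\tau w_0,$$

where $\tau=1+\|v\|/\sigma$. If $\|G\|\le3\sigma$, then $\|N\|\le\rho-\sigma$, and we take $M=(I+N)^{-1}(I-N)\in\mathcal M_\kappa$. Otherwise take $M=I$. This event has vanishing probability and is ignored below.

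Let $E_j$ be the orthogonal projector onto the span of $u^1,\dots,u^j$, and let

$$\mathcal H_j=\{a_j,w_{j+1},a_{j+1},\dots,w_T,a_T\}.$$

We prove by induction, for $0\le j\le t$, that

$$E_jh\text{ and }E_jGh\text{ are small for all }h\in\mathcal H_j. \tag{16}$$

This is trivial for $j=0$.

*Step 2: removing the later links.* Assume (16). Write $E=E_j$, $\Pi=I-E$, $\Lambda^-=\sum_{l\le j}\Lambda_l$ and $\Lambda^+=\sum_{l>j}\Lambda_l$. Define

$$N^-=N-\Pi\Lambda^+\Pi=G+\Lambda^-+Z,\qquad Z=E\Lambda^++\Lambda^+E-E\Lambda^+E.$$

By (16), $Z$ is small in Frobenius norm. Thus $\|N^-\|\le\rho$ with probability tending to 1, and then $N^-$ gives the same first $j$ answers as $N$.

The number $\operatorname{tr}(GZ)$ is a fixed linear combination of terms $(EGh)^\top Eh'$ and $(Eh)^\top GEh'$ with $h,h'\in\mathcal H_j$. Hence $n\operatorname{tr}(GZ)$ and $n\operatorname{tr}Z^2$ are bounded in probability. Outside an event of arbitrarily small probability, the Gaussian density at $G$ is therefore at most a constant times the density at $G+Z=N^--\Lambda^-$.

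Condition on $w=(w_0,\dots,w_T)$ and apply Lemma 3.3 with $C(N)=\Pi\Lambda^+\Pi$. For each $\gamma>0$ we obtain a constant $C_\gamma$ such that, for large $n$ and all Borel sets $\mathcal S$,

$$\Pr[(w,N^-)\in\mathcal S]\le\gamma+C_\gamma\Pr[(w,G+\Lambda^-)\in\mathcal S]. \tag{17}$$

Now let a vector $y$ and a matrix $Y$, of norm at most 1, be Borel functions of $(w_0,\dots,w_j,N^-)$. We claim that

$$w_{j+1}^\top y,\quad h^\top y,\quad h^\top Yw_{j+1}\quad\text{are small for all }h\in\mathcal H_{j+1}. \tag{18}$$

By (17), it suffices to check this with $G+\Lambda^-$ in place of $N^-$. Then $y,Y$ are independent of $w_{j+1},\dots,w_T$. Each $a_l$ has mean zero and covariance of norm $O(1/n)$. The same holds for $w_l$, even conditionally on its support, which determines $a_l$. Thus each quantity in (18) has second moment $O(1/n)$.

*Step 3: the next query.* Let $j<t$ and $N^+=N^-+\Pi\Lambda_{j+1}\Pi$. This differs from $G+\Lambda^-+\Lambda_{j+1}$ by a small matrix, so its norm is at most $\rho$ with probability tending to 1. Let $u^-,u^+,u$ solve the next query (15) for $N^-,N^+,N$, respectively, and put $\omega=\|\Pi u^+\|$.

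If $\omega=0$, then $u=u^+$ and $E_{j+1}=E_j$. Otherwise let $Y=\Pi(I-DN^-)^{-1}D\Pi$, which has norm at most $1/(1-\rho)$. We have

$$\Pi u^+=\Pi u^-+c_1Yw_{j+1}+c_2Ya_j,\qquad|c_1|,|c_2|\le\omega,$$

and in particular $\|\Pi u^-\|\le(1+2\|Y\|)\omega$. The objects $\Pi,u^-,Y$ are functions of $(w_0,N^-)$. By (18), both $h^\top\Pi u^+/\omega$ and $h^\top N^-\Pi u^+/\omega$ are small for $h\in\mathcal H_{j+1}$. Consequently

$$\frac{u-u^+}\omega=(I-DN)^{-1}D\Pi\sum_{l>j+1}\Lambda_l\frac{\Pi u^+}\omega$$

is small. The new direction $\Pi u/\|\Pi u\|$ therefore has small inner products with $h$ and $N^-h$ for $h\in\mathcal H_{j+1}$. Since $Gh=N^-h-Zh$, this proves (16) for $j+1$.

*Step 4: the error.* Let $z^\circ=\tau\sum_{l=0}^T\rho^lw_l$, and define $\Gamma,\Gamma'$ by (11). We have $c=\tau(w_0+Gw_0)$, $\|G\|\le3\sigma$, $\|a_l-|w_l|\|\le\sigma$ and $\|v\|\le\sigma\Gamma$. These give $\|\Theta(z^\circ)-z^\circ\|\le13\sigma\Gamma$. By Lemma 2.1, $(x^*,s^*)$ is within $O(\sigma\Gamma/(1-\rho))$ of

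$$\frac\tau2\sum_{l=0}^T\rho^l(a_l+w_l,\ a_l-w_l).$$

This vector has norm $\Gamma$, and its part with $l>t$ has norm $\Gamma'$.

If $\|(\hat x,\hat s)\|\ge2\|(x^*,s^*)\|$, then (14) is immediate. Otherwise apply (18) with $j=t$ to the normalized output. The components of $\hat x/\Gamma$ and $\hat s/\Gamma$ along $w_l,a_l$, $l>t$, tend to zero in probability. Hence the relative error is at least $\Gamma'/\Gamma-O(\sigma/(1-\rho))$ with probability tending to 1. Since $\Gamma'/\Gamma\to\rho^{t+1}$ as $T\to\infty$, it suffices to fix $T$ large and $\sigma$ sufficiently close to zero at the outset. □

**Remark 3.1** Fix $k\ge2$ and $r$. By Lemma 2.2, Theorem 3.1 is sharp up to a constant when $\kappa\le n$, and up to a factor $O(\ln(n\kappa))$ in general. Theorems 3.2 and 3.3 differ from the Peaceman-Rachford bound $\rho^t$ by one iteration. Theorem 3.3 gives no explicit dimension, and we do not claim a $\sqrt n$ bound for randomized methods.

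## 4 Applications

In this section all methods are deterministic. We begin with the subproblems of [6].

**Corollary 4.1** *Fix $A,B,b,\beta,R,\mu$ and an iterate $(\bar x,\bar y,\bar\lambda)$ with $\bar x>0$. Suppose that a method accesses the Jacobian $F$ of an affine map $f$ only through $t$ nonsingular systems $(C_1+C_2F)x=y$, with $C_1,C_2,y$ of its choice. If $t+1\le\sqrt n/250$, there is an affine $f$ with symmetric positive definite Jacobian for which the method has relative error greater than $1/10$ on (3). The same statement holds for (2).*

*Proof* Put $\kappa=16(t+1)^2$, and choose $\omega>0$ with $\omega\kappa^{-1/2}I\succ\beta A^\top A+R$. For $M\in\mathcal M_\kappa$, let $F=\omega M-\beta A^\top A-R$. Equation (3), divided by $\omega$, is (4) with $v_i^2=\mu R_{ii}\bar x_i^2/\omega$. The constant term of $f$ can be chosen to give any $q$.

The systems posed are queries of order 2 and width 1. Since $100\sqrt6<250$, Theorem 3.1 applies. For (2), take $R=0$ and $v=0$. □

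This concerns one subproblem, for example the first. It does not exclude savings from an accurate warm start, or from the reduction of $\kappa$ by the quadratic term $R$. The next result bounds the total work of a whole run.

Consider Problem (1) with $f(x)=Mx+q$, $g=0$ and the constraint $x-y=0$. It is equivalent to (4) with $v=0$, and its natural residual is $\min\{x,Mx+q\}$.

**Corollary 4.2** *If $t+1\le\sqrt n/250$, then for every method with $t$ queries of order 2 and width 1 there is such a problem, with $M$ symmetric positive definite, on which*

$$\|\min\{\hat x,M\hat x+q\}\|>\frac{\|(x^*,s^*)\|}{40(t+1)}.$$

*Conversely, for every symmetric positive definite $M$, a residual of at most $\|(x^*,s^*)\|/t$ can be reached with $t\ge1$ Newton queries.*

*Proof* Use the instance from the proof of Theorem 3.1, for which $1-\rho=1/(2(t+1))$. Put $s=M\hat x+q$, $u=\hat x+s$ and $z=\hat x-s$. Then $u-|z|=2\min\{\hat x,s\}$ and $z-z^*=N(u-u^*)$. Hence

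$$\|u-u^*\|\le2\|\min\{\hat x,s\}\|+\rho\|u-u^*\|.$$

Since $\|\hat x-x^*\|\le\|u-u^*\|$, the lower bound follows.

For the converse, take $z^0=0$ and $z^{j+1}=\frac{j+1}{j+2}\Theta(z^j)$. Lieder [24] proved that this iteration satisfies $\|z^j-\Theta(z^j)\|\le2\|z^*\|/(j+1)$ for every nonexpansive $\Theta$ with fixed point $z^*$. Define $(x,s)$ by $x+s=|z^{t-1}|$ and $x-s=\Theta(z^{t-1})$. Then $s=Mx+q$ and $\|\min\{x,s\}\|\le\|z^*\|/t$. □

Thus, in this model, the $O(1/t)$ residual rate of anchored splitting methods [24, 25] remains optimal until $t$ is of order $\sqrt n$, even if the linear system is changed at every step.

Finally, we consider nonnegative least squares and linear programming.

**Corollary 4.3** *Let $t+1\le\sqrt n/250$ and $\varepsilon_0=1/3000$.*

(1) *No method with $t$ queries of order 2 and width 1 can, for every symmetric positive definite $W$, return $\hat x\ge0$ with*

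$$\|W\hat x-w_0\|\le(1+\varepsilon_0)^2\min_{x\ge0}\|Wx-w_0\|.$$

(2) *There is a family of solvable linear programs with $O(n)$ variables and inequalities, differing only in the constraint matrix $\mathcal C$, with the following property. Suppose that a method accesses $\mathcal C$ only through $t$ operations, each a product with $\mathcal C$ or $\mathcal C^\top$, or a nonsingular system $\mathcal C^\top D\mathcal C\xi=y$ with $D,y$ of its choice. Then on some member of the family it fails to return a feasible point whose value is at most $1+\varepsilon_0$ times the minimum.*

*Proof* (1) Use the construction of Theorem 3.1 with $v=0$ and $\tau=1$. It gives $Ww_0=w_0$, so

$$\|Wx-w_0\|^2=x^\top Mx+2q^\top x+1.$$

The minimizer over the orthant is $x^*$, and the minimum is at most 1. The least eigenvalue of $M$ exceeds $1/(4\nu)$. For $\hat x\ge0$, optimality of $x^*$ and (13) give

$$\|W\hat x-w_0\|^2-\|Wx^*-w_0\|^2\ge\frac{\|\hat x-x^*\|^2}{4\nu}>0.0016>(1+\varepsilon_0)^4-1.$$

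(2) Ben-Tal and Nemirovski [26] construct a linear map $\mathcal L(y,\sigma,y')$, with $O(n\ln(2/\varepsilon_0))$ components and auxiliary variables $y'$, that has two properties:

- if $\|y\|\le\sigma$, then $\mathcal L(y,\sigma,y')\ge0$ for some $y'$;
- if $\mathcal L(y,\sigma,y')\ge0$, then $\|y\|\le(1+\varepsilon_0)\sigma$.

For symmetric positive definite $W$, consider

$$\min\{\sigma\mid x\ge0,\ \mathcal L(Wx-w_0,\sigma,y')\ge0\}.$$

This program is feasible and bounded below. Its value is at most $\min_{x\ge0}\|Wx-w_0\|$. A feasible point within the factor $1+\varepsilon_0$ of the minimum would therefore meet the requirement in part (1).

The constraint matrix has the form $\mathcal C=\mathcal C_0+\mathcal C_1W\mathcal C_2$, with known $\mathcal C_0,\mathcal C_1,\mathcal C_2$. The normal equations are equivalent to $\xi'=\mathcal C\xi$, $\mathcal C^\top D\xi'=y$, which is a query of order 2. Products with $\mathcal C$ and $\mathcal C^\top$ are queries as well. Part (1) completes the proof. □

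## 5 Conclusions

We have studied affine PRSM subproblems with a symmetric positive definite matrix that is accessed only through linear solves. For deterministic methods, their worst-case cost at relative error $1/10$ is of order $\min\{\sqrt n,\sqrt\kappa\}$ up to a logarithmic factor, with or without LQP regularization. The same construction gives $\sqrt n$ lower bounds for nonnegative least squares and linear programming in this model. In sufficiently high dimension, the Peaceman-Rachford contraction factor is optimal, also among randomized methods that use Newton queries.

Two questions remain open. The first is whether the logarithmic factor in the path-following bound is necessary. The second is whether randomized methods also need order $\sqrt n$ solves.
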